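\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}\def\Eo{\mathbb{E}_0}\def\R{\mathbb{R}}\def\bF{\mathbb{F}}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\C{\mathcal{C}}\def\D{\mathcal{D}}
\def\I{\mathcal{I}}\def\J{\mathcal{J}}\def\U{\mathcal{U}}
\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\fh{\mathfrak{h}}
\def\e{\varepsilon}\def\one{\mathbf{1}}
\def\bx{\mathbf{x}}\def\bu{\mathbf{u}}\def\bP{\mathbf{P}}\def\bp{\mathbf{p}}
\def\bs{\bm{\sigma}}\def\br{\bm{\rho}}\def\bz{\bm{\zeta}}
\def\bT{\bm{\Theta}}\def\bt{\bm{\theta}}\def\bR{\bm{\mathcal{R}}}
\def\xN{x^{(N)}}\def\uN{u^{(N)}}
\def\hQ{\widehat{Q}}\def\hG{\widehat{G}}\def\hP{\widehat{\mathbf{P}}}
\def\JT{\mathcal{J}^{\mathrm{MT}}}\def\JC{\mathcal{J}^{\mathrm{MC}}}
\def\MT{\textup{(\textbf{MT})}}\def\MC{\textup{(\textbf{MC})}}

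\title{An Exact Finite-population Relation between\\
Linear-quadratic Mean-field Team and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper relates the linear-quadratic mean-field team (MT) to mean-field-type control (MC) at a finite population size $N$. The setting has a finite horizon, identical agents, open-loop information, coupled drift and diffusion, common noise and indefinite weights. For every $N\ge2$, a decentralized team whose cost is bounded below has the same value per agent, and the same symmetric optimal strategies, as one explicit MC problem of twice the individual state dimension. Its uniform convexity is characterized by three Riccati equations whose sizes do not depend on $N$. Agents who also observe arbitrary sets of other agents' noises are treated for large $N$, when the limiting Riccati equations are regular. Up to $O(N^{-2})$, their optimal cost per agent is the classical MC value plus an explicit term that depends on the information only through the number of observers of each noise.
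\end{abstract}

\section{Introduction}\label{sec1}
The aim of this paper is to determine how the mean-field team (MT) problem with finitely many agents is related to the mean-field-type control (MC) problem. Both describe cooperative decisions in a large-population (LP) system, and the second is usually introduced as a limit of the first. We show that the decentralized team can be reduced to an MC problem before any limit is taken.

\subsection{LP system}
The agents of an LP system interact through the averages of their states and controls. Competing agents lead to the mean-field games of \cite{HCM07,LL07}, and cooperating agents lead to teams. In both cases an agent typically sees only a small part of the randomness that moves its state. If the averages enter the drift, each individual noise reaches all agents. If the noise is also multiplicative, it is then mixed with their noises, and the states acquire components that no agent observes.

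\subsection{MT problem}
In an MT problem the agents minimize the sum of their costs. Asymptotically optimal decentralized strategies for linear-quadratic (LQ) models were constructed in \cite{HCM12}. An optimality loss of $O(N^{-1})$ per agent was obtained in \cite{AM16} and, for controlled diffusions and indefinite weights, by Huang and Yang \cite{HY21}, who also characterized asymptotic solvability of the centralized problem. Readers are referred to \cite{QHX20} for sufficient convexity conditions, \cite{BJ26} for estimates uniform in the horizon, \cite{JL23} for non-asymptotic comparisons of distributed and centralized controls, and \cite{Pal21} for a first-order cost correction under partial observation.

Exact decentralized optima for finite populations were obtained by Wang, Zhang, Fu and Liang \cite{WZFL22}; see \cite{LWZ24,GWW26} for indefinite discrete-time versions. The basic models of these works have uncoupled dynamics and no common noise, although an extension to state coupling is mentioned in \cite{WZFL22}.

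\subsection{MC problem}
An MC problem has one decision maker, whose dynamics and cost contain (conditional) expectations of its own state and control. The LQ case is solved by two Riccati equations; see \cite{Yong13}, \cite{Gra16} for common noise, and \cite{Sun17} for the connection with uniform convexity.

\subsection{Outline of the analysis and comparison}
Our starting point is the work of Huang, Qiu, Wang and Wu \cite{HQWW}, in which both averages enter the drift and both diffusion terms. Under a regularity condition (A3) on two Riccati equations, their main theorem identifies the MC optimal control with the \emph{mean-field strategy} of the team, and the corresponding costs are shown to differ by $O(N^{-1/2})$. That strategy comes from a limiting consistency condition, and it need not minimize the social cost for any $N$ (Section \ref{sec:ex}). We keep the model of \cite{HQWW} and study the true minimizer. The contributions are the following.
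\begin{enumerate}
\item We construct MC problems $\MC_\e$, $0\le\e\le1$, of twice the individual state dimension, with $\MC_0$ the classical one. For each $N\ge2$, a decentralized team whose cost is bounded below has the same value per agent and the same symmetric optimal strategies as $\MC_{1/N}$. Neither (A3) nor a sign condition on the weights is needed. Uniform convexity of the team is equivalent to regular solvability of three Riccati equations, which then give its unique optimum (Theorem \ref{thm1}).
\item We let each agent observe, besides its own noise and the common noise, an arbitrary set of other noises. Condition (A3) is necessary and sufficient for convexity that is uniform in large $N$. Under (A3), the team optimum approaches the MC optimal control at a rate controlled by the amount of shared information (Theorem \ref{thm2}).
\item Under (A3), we find the optimal cost per agent up to $O(N^{-2})$, uniformly over all these information patterns (Theorem \ref{thm3}). The correction to the MC value depends only on how many agents observe each noise. No symmetry or nestedness of the pattern is required.
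\end{enumerate}
The proofs use the Hoeffding decomposition \cite{Hoe48,ES81} and the uniform convexity theorem of Sun, Li and Yong \cite{SLY16}. Splitting a state according to who observes which noise is a known device for additive noise \cite{LL15}, where the pieces decouple. Here they remain coupled through the diffusion terms.

Section \ref{sec2} states the problems. Section \ref{sec3} proves the relations of strategies and of values and solves an example. Section \ref{sec4} gives concluding remarks.

\medskip\noindent\emph{\textbf{Notation}}: For a symmetric, possibly indefinite, matrix $M$, put $|x|_M^2=\langle Mx,x\rangle$. For a process $f$, put $\|f\|^2_M=\E\int_0^T|f|_M^2dt$ and $\|f\|=\|f\|_I$. We write $M\gg0$ if $M(t)\ge\delta I$ a.e. for some $\delta>0$. Let $\I=\{1,\dots,N\}$, let $e_1,\dots,e_N$ be the standard basis of $\R^N$, and $\one=\sum_le_l$. The $l$th diagonal block of a block matrix $\bP$ is $\bP^{ll}$. Whenever $N$ agents are present, $\e=1/N$.

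The processes $W_0,\dots,W_N$ are independent scalar Brownian motions, $W_0$ being the common noise. For $S\subset\I$, $\bF^S$ is the augmented filtration of $W_0$ and $(W_l)_{l\in S}$, and $\E_S$ is the conditional expectation given these paths on $[0,T]$. We write $\Eo=\E_\emptyset$ and call $f$ \emph{centered} if $\Eo f=0$.

\section{Problem formulation}\label{sec2}
Agent $i\in\I$ has a state $x_i\in\R^n$ and a control $u_i\in\R^d$, with $x_i(0)=x_0\in\R^n$ and
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&(Ax_i+\bar A\xN+Bu_i+\bar B\uN)dt+\sigma_idW_i\\
&+(C_0x_i+\bar C_0\xN+D_0u_i+\bar D_0\uN)dW_0,\\
\sigma_i={}&Cx_i+\bar C\xN+Du_i+\bar D\uN,
\end{aligned}
\end{equation}
where $\xN=\e\sum_ix_i$ and $\uN=\e\sum_iu_i$. The social cost of $\bu=(u_1,\dots,u_N)$ is
\[
\JT(x_0;\bu)=\frac12\sum_{i\in\I}\Big\{\|x_i-\Gamma_1\xN\|_Q^2+\|u_i\|_R^2+\E|x_i(T)-\Gamma_2\xN(T)|_G^2\Big\}.
\]
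The following assumptions hold throughout.
\begin{itemize}
\item[(\textbf{A1})] The coefficients in \eqref{state} are bounded measurable deterministic functions on $[0,T]$.
\item[(\textbf{A2})] So are $Q,R,\Gamma_1$. The matrices $G,\Gamma_2$ are constant, and $Q,R,G$ are symmetric.
\end{itemize}
Put $\A=A+\bar A$, and define $\B,\C,\D,\C_0,\D_0$ likewise. Put $\hQ=(I-\Gamma_1)^\top Q(I-\Gamma_1)$ and $\hG=(I-\Gamma_2)^\top G(I-\Gamma_2)$.

An \emph{information pattern} is a family $\cO=(O_i)_{i\in\I}$ with $i\in O_i\subset\I$. Its admissible control set is $\U^\cO=\prod_iL^2_{\bF^{O_i}}(0,T;\R^d)$. The observers of $W_j$ and their proportion are
\[
K_j=\{i:j\in O_i\},\qquad \alpha_j=|K_j|/N.
\]
The decentralized and centralized open-loop structures of \cite{HQWW} are $O_i=\{i\}$ and $O_i=\I$, respectively.

\medskip\noindent$\MT_\cO$: Minimize $\JT(x_0;\cdot)$ over $\U^\cO$. The infimum is denoted by $V(\cO)$.

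\medskip\noindent$\MT$: This is $\MT_\cO$ with $O_i=\{i\}$ for all $i$.

\medskip
In $\MT$ each $u_i$ is a functional of $(W_0,W_i)$. The same functional evaluated at $(W_0,W_1)$ is an element $\phi_i$ of $\U=L^2_{\bF^{\{1\}}}(0,T;\R^d)$, called the \emph{rule} of agent $i$. A strategy set is \emph{symmetric} if all its rules coincide.

Next we introduce the MC problems. For $\e\in[0,1]$, let $L=(1-\e)L_1+\e L_2$, where $(L_1,L_2)$ solves the linear system
\begin{equation}\label{lyap}
\left\{\begin{aligned}
&\dot L_1+L_1A+A^\top L_1+C_0^\top L_1C_0+C^\top LC+Q=0,&&L_1(T)=G,\\
&\dot L_2+L_2\A+\A^\top L_2+\C_0^\top L_2\C_0+\C^\top L\C+\hQ=0,&&L_2(T)=\hG.
\end{aligned}\right.
\end{equation}
For $u\in\U$, consider the state $(X,Z)\in\R^{2n}$ with $X(0)=Z(0)=x_0$ and
\begin{equation}\label{XZ}
\left\{\begin{aligned}
dX={}&(AX+\bar A\Eo X+Bu+\bar B\Eo u)dt+[(1-\e)\sigma_X+\e\sigma_Z]dW_1\\
&+(C_0X+\bar C_0\Eo X+D_0u+\bar D_0\Eo u)dW_0,\\
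dZ={}&(\A Z+\B u)dt+[(1-\e)\sigma_X+\e\sigma_Z]dW_1+(\C_0Z+\D_0u)dW_0,
\end{aligned}\right.
\end{equation}
where $\sigma_X=CX+\bar C\Eo X+Du+\bar D\Eo u$ and $\sigma_Z=\C Z+\D u$. The cost is defined by
\begin{equation}\label{Je}
\begin{aligned}
2\J^\e(x_0;u)={}&(1-\e)\big\{\|X-\Gamma_1\Eo X\|_Q^2+\E|X(T)-\Gamma_2\Eo X(T)|_G^2\big\}\\
&+\e\big\{\|Z\|_{\hQ}^2+\E|Z(T)|_{\hG}^2\big\}+\|u\|_R^2+\e(1-\e)\|\sigma_X-\sigma_Z\|_L^2.
\end{aligned}
\end{equation}

\noindent$\MC_\e$: Minimize $\J^\e(x_0;\cdot)$ over $\U$.

\begin{remark}
For $\e=0$ the component $Z$ plays no role, and we recover the problem $\MC$ of \cite{HQWW}, with cost $\JC=\J^0$. For $\e=1$ the component $X$ plays no role, and we recover the team of one agent.
\end{remark}

A cost $J$ is \emph{uniformly convex} with constant $\delta>0$ if $J(0;u)\ge\delta\|u\|^2$ for all admissible $u$. It then has a unique minimizer for each initial state.

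\section{Relations between (MC) and (MT)}\label{sec3}
We first collect known facts, then compare the strategies, and finally compare the values.

\subsection{Existing results}
\subsubsection{Standard LQ problems}
A \emph{standard problem} has a state equation $dx=b_*(t,x,u)dt+\sum_ks_k(t,x,u)dW_k$ and a cost $\E[\int_0^T\ell(t,x,u)dt+|x(T)|^2_{G_*}]$. Here $b_*,s_k$ are linear and $\ell$ is a quadratic form in $(x,u)$, all with bounded deterministic coefficients. Controls are square integrable and adapted to the driving Brownian motions. The Riccati equation is the identity of quadratic forms
\[
-|x|^2_{\dot P}=\min_u\fh_*(P;x,u),\quad P(T)=G_*,\qquad \fh_*=2\langle Px,b_*\rangle+\sum_k|s_k|_P^2+\ell.
\]
An absolutely continuous solution is \emph{regular} if the matrix $\cR$ of the form $u\mapsto\fh_*(P;0,u)$ satisfies $\cR\gg0$. The minimizer is then $\Theta x$ with $\Theta$ bounded, and
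\begin{equation}\label{square}
|x|^2_{\dot P}+\fh_*(P;x,u)=|u-\Theta x|^2_{\cR}.
\end{equation}
We call $\cR$ the \emph{weight} and $\Theta$ the \emph{gain} of the solution.

\begin{lemma}[\cite{SLY16}]\label{lem1}
A standard problem is uniformly convex if and only if its Riccati equation has a regular solution. In that case $|x|^2_{P(t)}$ is the least cost from state $x$ at time $t$.
\end{lemma}
\begin{proof}
We recall the argument of \cite{SLY16} to show that the number of Brownian motions is immaterial. Sufficiency and the last assertion follow from It\^o's formula, \eqref{square} and Gronwall's inequality.

Conversely, extension of controls by zero gives uniform convexity on each $[t,T]$ with one constant $\delta$. Hence all costs from $(t,x)$ are at least $-c|x|^2$. For bounded $\Theta$, let $P^\Theta$ solve the linear equation $-|x|^2_{\dot P}=\fh_*(P;x,\Theta x)$, $P(T)=G_*$, and let $\cR^\Theta$ be the matrix of $\fh_*(P^\Theta;0,\cdot)$. Then $P^\Theta\ge-cI$. From the zero state, the control $u=\Theta x+a1_{[t,t+\tau]}$ costs $\int_t^{t+\tau}|a|^2_{\cR^\Theta}ds+o(\tau)$, while $\|u\|^2\ge\tau|a|^2-o(\tau)$. So $\cR^\Theta\ge\delta I$ a.e.

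Let $\Theta^0=0$, and let $\Theta^{k+1}x$ minimize $\fh_*(P^{\Theta^k};x,\cdot)$. The difference $P^{\Theta^k}-P^{\Theta^{k+1}}$ solves a Lyapunov equation with nonnegative source and zero terminal value, so it is nonnegative. By bounded convergence, the decreasing limit is a regular solution.
\end{proof}

\subsubsection{(MC)}
Define
\[
\fh_1(P,H;x,u)=2\langle Px,Ax+Bu\rangle+|C_0x+D_0u|_P^2+|Cx+Du|_H^2+|x|_Q^2+|u|_R^2.
\]
Define $\fh_2$ in the same way with $\A,\B,\C_0,\D_0,\C,\D,\hQ,R$. The Riccati equations of \cite{HQWW} read
\begin{align*}
\text{(RE1)}\quad&-|x|^2_{\dot P_1}=\min_u\fh_1(P_1,P_1;x,u),\quad P_1(T)=G,\\
\text{(RE2)}\quad&-|x|^2_{\dot P_2}=\min_u\fh_2(P_2,P_1;x,u),\quad P_2(T)=\hG.
\end{align*}
The next condition is assumed only where stated.
\begin{itemize}
\item[(\textbf{A3})] (RE1) and (RE2) have regular solutions.
\end{itemize}
Their weights and gains are denoted by $\cR_1,\cR_2$ and $\Theta_1,\Theta_2$. Under (A3), $\MC$ has the value $V^{\rm MC}=\frac12|x_0|^2_{P_2(0)}$ and a unique optimal pair \cite{HQWW}. Its copy $(\bar x_i,\bar u_i)$ driven by $(W_0,W_i)$ satisfies
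\begin{equation}\label{ubar}
\bar u_i=\Theta_1(\bar x_i-\bar m)+\Theta_2\bar m,\qquad\bar m=\Eo\bar x_i.
\end{equation}
The coefficient of $dW_i$ in $d\bar x_i$ is denoted by $\bar\sigma_i$. Theorem 1 of \cite{HQWW} states that $\bar\bu=(\bar u_1,\dots,\bar u_N)$ is the mean-field strategy set of $\MT$.

\subsubsection{(MT)}
Let $\mathbf J=\e\one\one^\top$ and write $M\oplus M'=(I-\mathbf J)\otimes M+\mathbf J\otimes M'$. The diagonal blocks of this matrix equal $(1-\e)M+\e M'$. With $\mathbf A=A\oplus\A$, and similarly for the other coefficients, \eqref{state} becomes
\[
d\bx=(\mathbf A\bx+\mathbf B\bu)dt+(\mathbf C_0\bx+\mathbf D_0\bu)dW_0+\sum_le_l\otimes\sigma_l\,dW_l,\qquad\bs=\mathbf C\bx+\mathbf D\bu.
\]
The weights of $2\JT$ are $\mathbf Q=Q\oplus\hQ$, $\mathbf R=R\oplus R$ and $\mathbf G=G\oplus\hG$. All operator norms are bounded independently of $N$. Therefore
\begin{equation}\label{gron}
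\tfrac{d}{dt}\E|\bx|^2\le c\,(\E|\bx|^2+\E|\bu|^2),
\end{equation}
with $c$ independent of $N$. Let $\fh(\bP,\mathbf H;\bx,\bu)$ be defined as $\fh_1$, with the bold coefficients. Then
\begin{equation}\label{split}
\fh(P\oplus P',I\otimes H;\bx,\bu)=\sum_i\fh_1(P,H;x_i-\xN,u_i-\uN)+N\fh_2(P',H;\xN,\uN).
\end{equation}

Finally, we recall the Hoeffding decomposition \cite{Hoe48,ES81}. Since $\E_S\E_{S'}=\E_{S\cap S'}$, the operators
\[
\Delta_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\E_{S'},\qquad S\subset\I,
\]
are mutually orthogonal projections in $L^2$, and $\E_S=\sum_{S'\subset S}\Delta_{S'}$. They preserve adaptedness and commute with deterministic matrices. We write $f^S=\Delta_Sf$. Thus
\[
2\JT(x_0;\bu)=\sum_SJ_S,\qquad J_S=\|\bx^S\|^2_{\mathbf Q}+\|\bu^S\|^2_{\mathbf R}+\E|\bx^S(T)|^2_{\mathbf G},
\]
and $\bu\in\U^\cO$ if and only if $u_i^S=0$ whenever $S\not\subset O_i$.

\subsection{Relations of the decentralized strategies}
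We begin with the dynamics and costs of the components.

\begin{lemma}\label{lem2}
For any pattern and any $\bu\in\U^\cO$,
\begin{equation}\label{comp}
d\bx^S=(\mathbf A\bx^S+\mathbf B\bu^S)dt+(\mathbf C_0\bx^S+\mathbf D_0\bu^S)dW_0+\sum_{l\in S}e_l\otimes\big(\sigma_l^S+\sigma_l^{S\setminus\{l\}}\big)dW_l,
\end{equation}
with $\bx^\emptyset(0)=\one\otimes x_0$ and $\bx^S(0)=0$ for $S\ne\emptyset$. Let $r\in\{0,2\}$. For $|S|\ge r$, let $\bP_S$ be symmetric, deterministic and Lipschitz with $\bP_S(T)=\mathbf G$, and put $\mathbf H_S=\operatorname{diag}(\bP^{ll}_{S\cup\{l\}})_{l\in\I}$. Then
\begin{equation}\label{ito}
\sum_{|S|\ge r}J_S=\beta_r+\sum_{|S|\ge r}\E\int_0^T\Big[|\bx^S|^2_{\dot\bP_S}+\fh(\bP_S,\mathbf H_S;\bx^S,\bu^S)\Big]dt,
\end{equation}
where $\beta_0=|\one\otimes x_0|^2_{\bP_\emptyset(0)}$ and $\beta_2=\sum_j\sum_{l\ne j}\|\sigma_l^{\{j\}}\|^2_{\bP^{ll}_{\{j,l\}}}$.
\end{lemma}
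\begin{proof}
The conditional expectation $\E_S\int f\,dW_l$ equals $\int\E_Sf\,dW_l$ if $l\in S\cup\{0\}$, and vanishes otherwise. For $l\in S$, the terms of $\Delta_S$ with $l\in S'$ add up to $\Delta_S+\Delta_{S\setminus\{l\}}$. This gives \eqref{comp}.

Apply It\^o's formula to $|\bx^S|^2_{\bP_S}$. By orthogonality, $W_l$ with $l\in S$ contributes
$\|\sigma_l^S\|^2_{\bP_S^{ll}}+\|\sigma_l^{S\setminus\{l\}}\|^2_{\bP_S^{ll}}$.
After summation over $|S|\ge r$, each $\sigma_l^{S'}$ with $|S'\cup\{l\}|\ge r$ appears exactly once, with weight $\bP^{ll}_{S'\cup\{l\}}$. The terms with $|S'|\ge r$ are those contained in $\fh$. For $r=2$, the remaining terms form $\beta_2$.
\end{proof}

We need three low-dimensional functionals. For $\bF^\emptyset$-adapted controls $w$ and $\nu$, let
\begin{equation}\label{means}
\begin{aligned}
dm&=(\A m+\B w)dt+(\C_0m+\D_0w)dW_0,&m(0)&=x_0,&h&=\C m+\D w,\\
d\eta&=(A\eta+B\nu)dt+(C_0\eta+D_0\nu)dW_0,&\eta(0)&=0,&g&=C\eta+D\nu,
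\end{aligned}
\end{equation}
and put
\[
\Psi_1(\nu)=\|\eta\|_Q^2+\|\nu\|_R^2+\E|\eta(T)|_G^2,\qquad\Psi_2(x_0;w)=\|m\|^2_{\hQ}+\|w\|_R^2+\E|m(T)|^2_{\hG}.
\]
For any square integrable $\bF^\emptyset$-adapted $h$ and any $v\in\U$, let $\xi=(y,z)$ solve $\xi(0)=0$ and
\begin{equation}\label{yz}
\left\{\begin{aligned}
dy&=(Ay+Bv)dt+(C_0y+D_0v)dW_0+[h+(1-\e)a+\e b]dW_1,\\
dz&=(\A z+\B v)dt+(\C_0z+\D_0v)dW_0+[h+(1-\e)a+\e b]dW_1,
\end{aligned}\right.
\end{equation}
where $a=Cy+Dv$ and $b=\C z+\D v$. Put $G^\e=\operatorname{diag}((1-\e)G,\e\hG)$ and
\begin{align*}
\ell^\e(\xi,v)&=(1-\e)|y|_Q^2+\e|z|^2_{\hQ}+|v|_R^2+\e(1-\e)|a-b|_L^2,\\
\Phi(h,v)&=\E\int_0^T\ell^\e(\xi,v)dt+\E|\xi(T)|^2_{G^\e}.
\end{align*}
Then $\Phi$ is a bounded quadratic form in the pair $(h,v)$. If $v$ is centered, so are $\xi,a,b$.

For $u\in\U$, take $w=\nu=\Eo u$ and $v=u-\Eo u$, with $h,g$ from \eqref{means}. The solution of \eqref{XZ} is $(X,Z)=(m+y,m+z)$, with $\sigma_X=h+a$ and $\sigma_Z=h+b$. This proves the first of the following two formulas; the second is a definition:
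\begin{equation}\label{two}
2\J^\e(x_0;u)=\Psi_2(x_0;w)+\Phi(h,v),\qquad2\J^\e_\perp(u):=\Psi_1(\nu)+\Phi(g,v).
\end{equation}

\begin{lemma}\label{lem3}
Let $N\ge2$. If a decentralized strategy set $\bu$ has the rules $\phi_1,\dots,\phi_N$, and $\phi=\e\sum_i\phi_i$, then
\begin{equation}\label{exact}
\JT(x_0;\bu)=N\J^{\e}(x_0;\phi)+\sum_{i\in\I}\J^{\e}_\perp(\phi_i-\phi).
\end{equation}
\end{lemma}
\begin{proof}
Write $u_i=w+\nu_i+v_i$, where $w=\Eo\uN$, $\nu_i=\Eo u_i-w$ and $v_i$ is centered. Let $m,h,\eta_i,g_i$ be given by \eqref{means}. Since $\sum_i\nu_i=0$, we have $\sum_i\eta_i=\sum_ig_i=0$.

Firstly, consider $S=\emptyset$. By \eqref{comp}, $x_i^\emptyset=m+\eta_i$. Hence
\[
\sigma_i^\emptyset=h+g_i,\qquad J_\emptyset=N\Psi_2(x_0;w)+\sum_i\Psi_1(\nu_i).
\]

Secondly, consider $S=\{j\}$, for which $\bu^{\{j\}}=e_j\otimes v_j$. Let $(y_j,z_j,a_j,b_j)$ be given by \eqref{yz} with $(h+g_j,v_j,W_j)$ in place of $(h,v,W_1)$. Put $f_j=e_j-\e\one$, so that $\mathbf Jf_j=0$. We claim that
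\[
\bx^{\{j\}}=f_j\otimes y_j+\e\one\otimes z_j,\qquad\bs^{\{j\}}=f_j\otimes a_j+\e\one\otimes b_j.
\]
Indeed, the first formula implies the second, whose $j$th block is $(1-\e)a_j+\e b_j$. So the proposed process solves \eqref{comp}, and the claim follows from uniqueness. As $|f_j|^2=1-\e$ and $|\e\one|^2=\e$,
\[
J_{\{j\}}=\Phi(h+g_j,v_j)-\e(1-\e)\|a_j-b_j\|_L^2,
\]
where $v_j$ is identified with its rule inside $\Phi$. Moreover, $\sigma_l^{\{j\}}=\e(b_j-a_j)$ for $l\ne j$.

Thirdly, consider $|S|\ge2$, for which $\bu^S=0$. Take $r=2$ and $\bP_S=L_1\oplus L_2$ in \eqref{ito}. Then $\mathbf H_S=I\otimes L$, and the integrands vanish by \eqref{split} and \eqref{lyap}. Therefore
\[
\sum_{|S|\ge2}J_S=(N-1)\e^2\sum_j\|a_j-b_j\|_L^2=\e(1-\e)\sum_j\|a_j-b_j\|_L^2.
\]

Adding the three parts gives
$2\JT=N\Psi_2(x_0;w)+\sum_i[\Psi_1(\nu_i)+\Phi(h+g_i,v_i)]$.
Let $v=\phi-w$ be the average of the rules $v_i$. The pairs $(g_i,v_i-v)$ sum to zero, so
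\[
\sum_i\Phi(h+g_i,v_i)=N\Phi(h,v)+\sum_i\Phi(g_i,v_i-v).
\]
Now \eqref{exact} follows from \eqref{two}.
\end{proof}

Introduce three Riccati equations, for $\Pi$ of size $2n$ and $P_1^\e,P_2^\e$ of size $n$. With $H=(I\ \ I)\,\Pi\,(I\ \ I)^\top$, they are
\begin{align*}
\text{(RE0)}_\e\quad&-|\xi|^2_{\dot\Pi}=\min_v\Big\{2\big\langle\Pi\xi,(Ay+Bv,\A z+\B v)\big\rangle+|(C_0y+D_0v,\C_0z+\D_0v)|^2_\Pi\\
&\hspace{3.2cm}+|(1-\e)a+\e b|_H^2+\ell^\e(\xi,v)\Big\},\quad\Pi(T)=G^\e,\\
\text{(RE1)}_\e\quad&-|x|^2_{\dot P_1^\e}=\min_u\fh_1(P_1^\e,H;x,u),\quad P_1^\e(T)=G,\\
\text{(RE2)}_\e\quad&-|x|^2_{\dot P_2^\e}=\min_u\fh_2(P_2^\e,H;x,u),\quad P_2^\e(T)=\hG.
\end{align*}
They belong, respectively, to the standard problems
\begin{equation}\label{three}
v\mapsto\Phi(0,v),\qquad\nu\mapsto\Psi_1(\nu)+\|g\|_H^2,\qquad w\mapsto\Psi_2(x_0;w)+\|h\|_H^2.
\end{equation}
Their weights and gains are denoted by $\cR_k^\e$ and $\Theta_k^\e$, $k=0,1,2$.

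\begin{theorem}\label{thm1}
Assume {\rm(A1)--(A2)}, and let $N\ge2$, $\e=1/N$.
\begin{enumerate}
\item[\rm(i)] If $\J_\perp^\e$ takes a negative value, the cost of $\MT$ is unbounded below. Otherwise,
\[
\inf\MT=N\inf\MC_\e,
\]
and a strategy set is optimal if and only if its average rule $\phi$ is optimal for $\MC_\e$ and $\J^\e_\perp(\phi_i-\phi)=0$ for all $i$. In this case the symmetric optima of $\MT$ are exactly the optimal controls of $\MC_\e$.
\item[\rm(ii)] $\MT$ is uniformly convex if and only if $\mathrm{(RE0)}_\e$--$\mathrm{(RE2)}_\e$ have regular solutions. Then $\MT$ and $\MC_\e$ have unique optima, given by the same rule
\begin{equation}\label{opt}
u_i^*=\Theta_2^\e m+\Theta_0^\e\xi_i .
\end{equation}
Here $m$ solves \eqref{means} with $w=\Theta_2^\e m$, and $\xi_i$ solves \eqref{yz} with the corresponding $h$, with $v=\Theta_0^\e\xi_i$ and with $W_i$ in place of $W_1$. The optimal social cost is $\frac N2|x_0|^2_{P_2^\e(0)}$.
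\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\J^\e_\perp(u)<0$, use the rules $(\lambda u,-\lambda u,0,\dots,0)$ in \eqref{exact} and let $\lambda\to\infty$. If $\J_\perp^\e\ge0$, all assertions are read off from \eqref{exact}.

(ii) We have $\|\bu\|^2=N\|\phi\|^2+\sum_i\|\phi_i-\phi\|^2$. By \eqref{exact}, $\MT$ is uniformly convex if both $\J^\e$ and $\J^\e_\perp$ are. The rules $(u,\dots,u)$ and $(u,-u,0,\dots,0)$ give the converse.

Suppose that $\text{(RE0)}_\e$ has a regular solution and that $v$ is centered. Apply It\^o's formula to $|\xi|_\Pi^2$. The cross term $\E\langle Hh,(1-\e)a+\e b\rangle$ vanishes, so
\begin{equation}\label{Phi}
\Phi(h,v)=\|h\|_H^2+\|v-\Theta_0^\e\xi\|^2_{\cR_0^\e}.
\end{equation}
If the other two equations also have regular solutions, \eqref{two} yields
\begin{align*}
2\J^\e(x_0;u)&=|x_0|^2_{P_2^\e(0)}+\|w-\Theta_2^\e m\|^2_{\cR_2^\e}+\|v-\Theta_0^\e\xi\|^2_{\cR_0^\e},\\
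2\J_\perp^\e(u)&=\|\nu-\Theta_1^\e\eta\|^2_{\cR_1^\e}+\|v-\Theta_0^\e\xi\|^2_{\cR_0^\e},
\end{align*}
where $\xi$ has the input $h$ in the first line and $g$ in the second. Gronwall's inequality, applied first to $m$ or $\eta$ and then to $\xi$, shows that both forms are uniformly convex. The feedback $v=\Theta_0^\e\xi$ is centered, because $\Eo\xi$ then solves a homogeneous linear equation from zero. This proves sufficiency, \eqref{opt} and the cost formula.

Conversely, let both forms be uniformly convex. Taking $x_0=0$ and $w=0$, we obtain $\delta>0$ with
\begin{equation}\label{cent}
\Phi(0,v)\ge\delta\|v\|^2
\end{equation}
for centered $v$. To remove this restriction, let $v\in\U$ vanish on $[0,\tau]$, $\tau>0$, and depend only on the increments of $(W_0,W_1)$ after $\tau$. Put $\chi=\operatorname{sgn}W_1(\tau)$. Then $\chi v$ is adapted and centered, and its state is $\chi$ times the state of $v$. Hence $\Phi(0,v)=\Phi(0,\chi v)\ge\delta\|v\|^2$. Such controls are dense in $\U$, by martingale convergence as $\tau\downarrow0$. So \eqref{cent} holds on $\U$, and Lemma \ref{lem1} gives a regular solution of $\text{(RE0)}_\e$.

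Now take $v=\Theta_0^\e\xi$ in each form of \eqref{two}. By \eqref{Phi} and $\|u\|\ge\|\Eo u\|$, the last two problems in \eqref{three} are uniformly convex. Lemma \ref{lem1} completes the proof.
\end{proof}

\begin{remark}
(i) If the dynamics are uncoupled, then $y=z$ and $a=b$ in \eqref{yz}. The matrix $L$ drops out, and $H$ solves an $n$-dimensional Riccati equation with state weight $(1-\e)Q+\e\hQ$. This is the structure found in \cite{WZFL22,LWZ24}. With coupling, the last term of \eqref{Je} is the exact cost per agent of the components that nobody observes.

(ii) Equation $\text{(RE1)}_\e$ does not enter \eqref{opt}, but it cannot be omitted. Take $n=d=1$, $B=R=\Gamma_2=1$, $G=-1$, all other coefficients zero, and $1<T<N/(N-1)$. Then $2\J^\e(0;u)\ge(1-(1-\e)T)\|u\|^2$, whereas $2\J_\perp^\e(1)=T-T^2<0$. Thus $\MC_\e$ is uniformly convex while the team cost is unbounded below.
\end{remark}

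Next we turn to general patterns and the classical problem $\MC$. From now on, $c,\delta,N_0$ and the constants in $O(\cdot)$ depend only on the coefficients and $T$.

\begin{theorem}\label{thm2}
Assume {\rm(A1)--(A2)}.
\begin{enumerate}
\item[\rm(i)] Under {\rm(A3)}, there are $N_0,\delta,c>0$ such that, for all $N\ge N_0$ and all patterns $\cO$, $\MT_\cO$ is uniformly convex with constant $\delta$, and its optimum $\bu^\cO$ satisfies
\begin{equation}\label{rate}
\frac1N\sum_{i\in\I}\|u_i^\cO-\bar u_i\|^2\le\frac{c|x_0|^2}{N^2}\sum_{j\in\I}\alpha_j.
\end{equation}
\item[\rm(ii)] If for infinitely many $N$ some $\MT_\cO$ is uniformly convex with a constant independent of $N$, then {\rm(A3)} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
The coefficients of \eqref{XZ}--\eqref{Je} differ by $O(\e)$ from those at $\e=0$. By the usual SDE estimates,
\begin{equation}\label{lip}
|\J^\e(x_0;u)-\JC(x_0;u)|\le c\e(|x_0|^2+\|u\|^2).
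\end{equation}

(i) Put $\bP=P_1\oplus P_2$, $\bT=\Theta_1\oplus\Theta_2$ and $\bR=\cR_1\oplus\cR_2$. By \eqref{split},
\begin{equation}\label{bigsq}
|\bx|^2_{\dot\bP}+\fh(\bP,I\otimes P_1;\bx,\bu)=|\bu-\bT\bx|^2_{\bR}.
\end{equation}
Since $\bP^{ll}=P_1+\e(P_2-P_1)$, It\^o's formula gives, for every centralized $\bu$,
\begin{equation}\label{cen}
2\JT(x_0;\bu)=2NV^{\rm MC}+\|\bu-\bT\bx\|^2_{\bR}+\e\|\bs\|^2_{I\otimes(P_2-P_1)}.
\end{equation}
For $x_0=0$, \eqref{gron} implies $\|\bu\|+\|\bs\|\le c\|\bu-\bT\bx\|$. This proves uniform convexity for $N\ge N_0$.

Let $\mathbf q=(q_i)$ be the gradient of $\JT(x_0;\cdot)$ at $\bar\bu$ in the centralized control space. It does not depend on $\cO$. With $\mathbf d=\bu^\cO-\bar\bu$, optimality gives $0\ge\langle\mathbf q,\mathbf d\rangle+\delta\|\mathbf d\|^2$. Hence
\begin{equation}\label{proj}
\|\bu^\cO-\bar\bu\|^2\le\delta^{-2}\sum_i\|\E_{O_i}q_i\|^2.
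\end{equation}

Firstly, we estimate $\E_{\{i\}}q_i$. By \eqref{exact}, its rule is the gradient of $\J^\e(x_0;\cdot)$ at $\bar u_1$. The gradient of $\JC$ vanishes there. So \eqref{lip} and polarization give $\|\E_{\{i\}}q_i\|\le c\e|x_0|$.

Secondly, we estimate $q_i$. The pairs $(\bar x_i,\bar u_i)$ are i.i.d. given $W_0$, so
\[
\|\bar x^{(N)}-\bar m\|+\|\bar u^{(N)}-\Theta_2\bar m\|\le c\sqrt\e\,|x_0|.
\]
Let $\bx$ solve \eqref{state} under $\bar\bu$. Gronwall's inequality yields $\|\bx-\bar\bx\|\le c|x_0|$. By \eqref{ubar},
\[
\bar\bu-\bT\bx=\bT(\bar\bx-\bx)+\one\otimes(\Theta_1-\Theta_2)(\bar x^{(N)}-\bar m),
\]
which has norm at most $c|x_0|$. Also $\|\bs\|\le c\sqrt N|x_0|$. Differentiating \eqref{cen} gives $\|\mathbf q\|\le c|x_0|$, and by symmetry $\|q_i\|^2\le c\e|x_0|^2$.

Thirdly, we combine these bounds by a counting argument, as in \cite{DKS01}. By symmetry, $\|q_i^S\|$ depends only on $k=|S\setminus\{i\}|$ and on whether $i\in S$. For $k\ge1$, the proportion of the sets of either type that lie in $O_i$ is $\binom{|O_i|-1}{k}/\binom{N-1}{k}\le\e|O_i|$. Therefore
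\[
\|\E_{O_i}q_i\|^2\le\|\E_{\{i\}}q_i\|^2+\e|O_i|\,\|q_i\|^2\le c\e^2|O_i|\,|x_0|^2.
\]
As $\sum_i|O_i|=N\sum_j\alpha_j$, \eqref{rate} follows from \eqref{proj}.

(ii) Symmetric decentralized strategies are admissible for every pattern. By \eqref{exact} and \eqref{lip}, $\J^0$ is therefore uniformly convex. At $\e=0$ the functional $\Phi$ involves $y$ only, and $\Phi(0,\cdot)$ is the standard problem whose Riccati equation is (RE1). The argument following \eqref{cent} gives a regular solution $P_1$. Then \eqref{Phi} holds with $(P_1,\Theta_1y,\cR_1)$ in place of $(H,\Theta_0^\e\xi,\cR_0^\e)$. Taking $v=\Theta_1y$ shows that $\Psi_2(0;w)+\|h\|^2_{P_1}$ is uniformly convex, so (RE2) has a regular solution.
\end{proof}

For the decentralized pattern, $\sum_j\alpha_j=1$ and \eqref{rate} gives $\|u_i^*-\bar u_i\|\le c|x_0|/N$. The strategy identified in \cite{HQWW} is thus the limit of the exact optima in Theorem \ref{thm1}.

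\subsection{Relations of the value functions}
In this subsection (A3) holds. Let $L^0$ be the function $L$ at $\e=0$. It represents the cost of the zero control in the standard problem of (RE1), so $L^0\ge P_1$. For $\alpha\in(0,1]$, define the symmetric matrix $\Lambda_\alpha(t)\ge0$ by
\begin{equation}\label{Lam}
|x|^2_{\Lambda_\alpha(t)}=\min_v\E\int_t^T\Big[\frac{1-\alpha}{\alpha}|v-\Theta_1y|^2_{\cR_1}+|v-\Theta_2z|^2_{\cR_2}+(1-\alpha)|a-b|^2_{L^0-P_1}\Big]ds.
\end{equation}
Here $v$ is $\bF^\emptyset$-adapted, and $(y,z)$ solves \eqref{yz} without the $dW_1$ terms, from $y(t)=z(t)=x$. The middle term makes this standard problem uniformly convex, so $\Lambda_\alpha$ is obtained from one Riccati equation of size $2n$. Put
\begin{equation}\label{kappa}
M_\alpha=P_2-P_1+\Lambda_\alpha,\qquad\kappa(\alpha)=\tfrac12\|\bar\sigma_1\|^2_{M_\alpha}.
\end{equation}
The function $\kappa$ does not depend on $N$. It is nonincreasing by \eqref{Lam}, and the choice $v=\Theta_1y$ shows that it is bounded.

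For $K\subset\I$, let $U_K\subset\R^{Nd}$ consist of the vectors with $u_l=0$ for $l\notin K$. Let $\bp_K$ and $\bt_K$ be block diagonal, with $l$th blocks $P_1$ and $\Theta_1$ for $l\in K$, and $L^0$ and $0$ for $l\notin K$. Call a block matrix \emph{small} if all its blocks are $O(\e)$, uniformly in time and $K$. Products of small matrices with each other, or with bounded block diagonal matrices, are small. A small matrix has bounded operator norm, and its block rows and columns have norm $O(\sqrt\e)$.

\begin{lemma}\label{lem4}
Under {\rm(A1)--(A3)}, for every $N$ and $K\subset\I$ the equation
\begin{equation}\label{PK}
-|\bx|^2_{\frac{d}{dt}\hP_K}=\min_{\bu\in U_K}\fh(\hP_K,\bp_K;\bx,\bu),\qquad\hP_K(T)=\mathbf G,
\end{equation}
has a regular solution, with weight $\bR_K\ge\delta I$ on $U_K$ and gain $\bT_K$. The matrices $\hP_K-\bp_K$ and $\bT_K-\bt_K$ are small, and
\begin{equation}\label{diag}
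\hP_K^{ll}=P_1+\e M_{|K|/N}\qquad\text{for }l\in K.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{PK} belongs to the following standard problem, which has no control if $K=\emptyset$. The state satisfies $d\bx=(\mathbf A\bx+\mathbf B\bu)dt+(\mathbf C_0\bx+\mathbf D_0\bu)dW_0$ with $\bu\in U_K$. The running cost is $|\bx|^2_{\mathbf Q}+|\bu|^2_{\mathbf R}+|\bs|^2_{\bp_K}$ with $\bs=\mathbf C\bx+\mathbf D\bu$, and the terminal weight is $\mathbf G$. By \eqref{bigsq}, the cost from $\bx(t)=\bz$ is
\begin{equation}\label{FK}
F_K(t,\bz;\bu)=|\bz|^2_{\bP(t)}+\E\int_t^T\Big[|\bu-\bT\bx|^2_{\bR}+\sum_{l\notin K}|\sigma_l|^2_{L^0-P_1}\Big]ds.
\end{equation}
So the problem is uniformly convex, with a constant independent of $t,N,K$. Lemma \ref{lem1} gives a regular solution $\hP_K\ge\bP$. As also $\bp_K\ge I\otimes P_1$, we have $\bR_K\ge\bR\ge\delta I$ on $U_K$.

Firstly, we estimate $\hP_K-\bp_K$. Put $\br=\bu-\bt_K\bx$ and
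\[
\Sigma=\Big(\sum_{l\in K}x_l,\ \sum_{l\notin K}x_l,\ \sum_{l\in K}u_l\Big).
\]
Apply It\^o's formula to $|\bx|^2_{\bp_K}$. The terms free of averages form squares, by (RE1) and \eqref{lyap}. Since $\bp_K$ is constant on $K$ and on its complement, the other terms are $\e$ times a quadratic form in $\Sigma$. Thus
\[
F_K(t,\bz;\bu)=|\bz|^2_{\bp_K(t)}+\E\int_t^T\sum_{l\in K}|\rho_l|^2_{\cR_1}ds+\e\,\mathfrak q(\Sigma,\Sigma),
\]
where $\mathfrak q$ consists of running and terminal costs with coefficients bounded by $c$.

The first two entries of $\Sigma$ solve a linear SDE with bounded coefficients whose input is the third entry, and the third entry equals $\Theta_1\sum_{l\in K}x_l+\sum_{l\in K}\rho_l$. Write $\Sigma=\Sigma'+\Sigma''$ for the responses to $\bz$ and to $\br$, and put $|\bz|_1=\sum_l|\zeta_l|$. The running and terminal $L^2$ norms entering $\mathfrak q$ are at most $c|\bz|_1$ for $\Sigma'$ and $c\sqrt N\|\br\|$ for $\Sigma''$. The part of $F_K$ that is quadratic in $\br$ is a cost from the zero state, hence at least $\delta\|\br\|^2$ by uniform convexity and Gronwall's inequality. Therefore
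\[
F_K-|\bz|^2_{\bp_K(t)}\ge\delta\|\br\|^2-c\sqrt\e\,|\bz|_1\|\br\|-c\e|\bz|_1^2\ge-c'\e|\bz|_1^2.
\]
For $\br=0$ the left side is at most $c\e|\bz|_1^2$. Hence $\big||\bz|^2_{\hP_K-\bp_K}\big|\le c\e|\bz|_1^2$, and polarization shows that $\hP_K-\bp_K$ is small.

Secondly, we estimate the gain. On the block rows indexed by $K$,
\[
\bR_K\bT_K=-(\mathbf B^\top\hP_K+\mathbf D_0^\top\hP_K\mathbf C_0+\mathbf D^\top\bp_K\mathbf C).
\]
By the first step, the right side differs from $(I\otimes\cR_1)\bt_K$ by a small matrix, and $Y'=\bR_K-I\otimes\cR_1$ is small. So $Y=\bR_K(\bT_K-\bt_K)$ is small. By the row and column bounds, so is
\[
(I\otimes\cR_1)(\bT_K-\bt_K)=Y-Y'\bR_K^{-1}Y.
\]
Since $\cR_1\gg0$, the matrix $\bT_K-\bt_K$ is small.

Thirdly, we prove \eqref{diag}. Let $k=|K|$, $\alpha=k/N$ and $\bz=e_l\otimes x$. Split $\R^N$ orthogonally into the vectors constant on $K$ and on its complement, the zero-sum vectors supported in $K$, and those supported off $K$. The matrix $\mathbf J$ and the coordinate projection onto $K$ preserve these subspaces, so the minimization of the integral in \eqref{FK} splits. The second subspace contributes zero under the feedback $\Theta_1$. The third contributes zero because its initial state is zero.

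In the first subspace, the initial state is $k^{-1}\one_K\otimes x$ and the control is $k^{-1}\one_K\otimes v$, where $\one_K=\sum_{i\in K}e_i$. Put $f=k^{-1}\one_K-\e\one$, so that $\mathbf Jf=0$ and $|f|^2=\e(1-\alpha)/\alpha$. The state is $f\otimes y+\e\one\otimes z$ with $(y,z)$ as in \eqref{Lam}, and $\sigma_i=\e(b-a)$ for each of the $N(1-\alpha)$ indices $i\notin K$. The integral in \eqref{FK} is thus $\e$ times the integral in \eqref{Lam}. Adding $\bP^{ll}=P_1+\e(P_2-P_1)$ gives \eqref{diag}.
\end{proof}

\begin{theorem}\label{thm3}
Under {\rm(A1)--(A3)}, there are $N_0$ and $c$ such that, for all $N\ge N_0$ and all patterns $\cO$,
\begin{equation}\label{value}
\bigg|\frac{V(\cO)}{N}-V^{\rm MC}-\frac1{N^2}\sum_{j\in\I}\kappa(\alpha_j)\bigg|\le\frac{c|x_0|^2}{N^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $K(S)=\bigcap_{j\in S}K_j$, with $K(\emptyset)=\I$. Then $\bu\in\U^\cO$ if and only if each $\bu^S$ takes values in $U_{K(S)}$. Since $l\in K_l$, we have $l\in K(S\cup\{l\})$ if and only if $l\in K(S)$. By Lemma \ref{lem4},
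\[
\hP^{ll}_{K(S\cup\{l\})}=\bp^{ll}_{K(S)}+\e M_{S,l},\qquad|M_{S,l}|\le c,\qquad M_{\emptyset,l}=M_{\{l\},l}=M_{\alpha_l}.
\]
Apply \eqref{ito} with $r=0$ and $\bP_S=\hP_{K(S)}$, and note that $\hP_\I=\bP$ by \eqref{bigsq}. For every $\bu\in\U^\cO$,
\begin{equation}\label{master}
2\JT(x_0;\bu)=2NV^{\rm MC}+\sum_S\|\br^S\|^2_{\bR_{K(S)}}+\e\,\mathfrak b(\bs),
\end{equation}
where
\[
\br=\bu-\sum_S\bT_{K(S)}\bx^S,\qquad\mathfrak b(\bs)=\sum_S\sum_l\|\sigma_l^S\|^2_{M_{S,l}}.
\]
By orthogonality, $|\mathfrak b(\bs)|\le c\|\bs\|^2$.

Firstly, we construct a nearly optimal strategy set. Again by orthogonality, the operator $\sum_S\bT_{K(S)}(t)\Delta_S$ has norm at most $c$ on $L^2$. It maps adapted square integrable processes into $\U^\cO$. Picard iteration therefore gives $\hat\bu\in\U^\cO$ with $\br=0$; denote its state and diffusion by $\hat\bx$ and $\hat\bs$. By \eqref{gron}, $\|\hat\bs\|\le c\sqrt N|x_0|$, and $\|\bs-\hat\bs\|\le c\|\br\|$ for every $\bu\in\U^\cO$. For $N\ge N_0$, \eqref{master} gives
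\[
2\JT(x_0;\bu)-2\JT(x_0;\hat\bu)\ge(\delta-c\e)\|\br\|^2-c\sqrt\e\,|x_0|\,\|\br\|\ge-c'\e|x_0|^2.
\]
Consequently,
\begin{equation}\label{step1}
V(\cO)=NV^{\rm MC}+\tfrac\e2\,\mathfrak b(\hat\bs)+O(\e|x_0|^2).
\end{equation}

Secondly, we estimate the components with $|S|\le1$. As $\bT_\I=\bT$, we have $\hat\bx^\emptyset=\one\otimes\bar m$ and $\hat\sigma_j^\emptyset=\Eo\bar\sigma_j$. The process $\bar y_j=\bar x_j-\bar m$ satisfies
\[
d\bar y_j=(A+B\Theta_1)\bar y_jdt+(C_0+D_0\Theta_1)\bar y_jdW_0+\big[\Eo\bar\sigma_j+(C+D\Theta_1)\bar y_j\big]dW_j.
\]
Compare this with \eqref{comp} for $\hat\bx^{\{j\}}$. By Lemma \ref{lem4}, $\mathbf A+\mathbf B\bT_{K_j}$ is the sum of a small matrix and a bounded block diagonal matrix with $j$th block $A+B\Theta_1$. The same holds for the two diffusion matrices. Put $\mathbf r=\hat\bx^{\{j\}}-e_j\otimes\bar y_j$ and $\mu(t)=\max_i\E|r_i(t)|^2$. For a small matrix $Y$, each block of $Y\hat\bx^{\{j\}}$ has second moment at most $c(\mu+\e^2|x_0|^2)$. Hence
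\[
\mu(t)\le c\int_0^t(\mu(s)+\e^2|x_0|^2)ds,
\]
and $\mu\le c\e^2|x_0|^2$. It follows that
\begin{equation}\label{first}
\|\hat\sigma_j^{\{j\}}-(\bar\sigma_j-\Eo\bar\sigma_j)\|\le c\e|x_0|,\qquad\|\hat\sigma_l^{\{j\}}\|\le c\e|x_0|\quad(l\ne j).
\end{equation}

Thirdly, we estimate the components with $|S|\ge2$. Apply It\^o's formula to $|\hat\bx^S|^2$ and count the terms as in Lemma \ref{lem2}. This gives
\[
\frac d{dt}\sum_{|S|\ge2}\E|\hat\bx^S|^2\le c\sum_{|S|\ge2}\E|\hat\bx^S|^2+\sum_j\sum_{l\ne j}\E|\hat\sigma_l^{\{j\}}|^2.
\]
By \eqref{first}, the last sum has integral at most $c|x_0|^2$. So $\sum_{|S|\ge2}\|\hat\bs^S\|^2\le c|x_0|^2$.

The terms of $\mathfrak b(\hat\bs)$ with $S\not\subset\{l\}$ therefore total $O(|x_0|^2)$. For the others, \eqref{first} and orthogonality yield
\[
\mathfrak b(\hat\bs)=\sum_j\Big(\|\Eo\bar\sigma_j\|^2_{M_{\alpha_j}}+\|\bar\sigma_j-\Eo\bar\sigma_j\|^2_{M_{\alpha_j}}\Big)+O(|x_0|^2)=2\sum_j\kappa(\alpha_j)+O(|x_0|^2).
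\]
Inserting this into \eqref{step1} proves \eqref{value}.
\end{proof}

\begin{remark}
If every noise has $k$ observers, the optimal cost per agent is $V^{\rm MC}+\kappa(k/N)/N+O(N^{-2})$, whether the agents form disjoint groups, a ring or any other network. In particular, at order $N^{-1}$ it does not matter which noises are observed jointly. The cases $k=1$ and $k=N$ are the decentralized and centralized teams.
\end{remark}

\subsection{An explicit example}\label{sec:ex}
Let $n=d=1$, $B=D=G=1$ and $x_0\ne0$. Let $\gamma=(1-\Gamma_2)^2\notin\{0,1\}$, and let all other coefficients vanish, including $R$. Thus $dx_i=u_idt+u_idW_i$. Put $\theta(t)=e^{T-t}-1$ and $\gamma_s=1+s(\gamma-1)$ for $s\in[0,1]$. Then (A3) holds with
\[
P_1=\frac1{1+\theta},\qquad P_2=\frac{\gamma}{1+\gamma\theta},\qquad\cR_1=\cR_2=P_1,\qquad\Theta_1=-1.
\]

We first apply Theorem \ref{thm1}. Here $y=z$ and $\Phi(0,v)=\gamma_\e\E|y(T)|^2$, which is uniformly convex by (RE1). We obtain
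\[
H=\gamma_\e P_1,\qquad P_1^\e=\frac1{1+\theta/\gamma_\e},\qquad P_2^\e=\frac1{1/\gamma+\theta/\gamma_\e}.
\]
So $\MT$ is uniformly convex for all $N\ge2$. Since $P_2^\e m$ is constant along the optimum,
\[
\E u_i^*(t)=-\frac{e^{T-t}x_0}{\gamma_\e/\gamma+e^T-1}.
\]
The same formula with $\e=0$ gives $\E\bar u_i$. Hence the mean-field strategy is not optimal for any $N\ge2$, and the order in \eqref{rate} is attained for the decentralized pattern.

Next we compute $\kappa$. By \eqref{square}, $\alpha$ times the integral in \eqref{Lam} equals
\[
\int_t^TP_1v^2ds+\gamma_\alpha y(T)^2-[(1-\alpha)P_1(t)+\alpha P_2(t)]x^2,\qquad\dot y=v.
\]
Minimizing gives $\alpha M_\alpha=\gamma_\alpha/(1+\gamma_\alpha\theta)-1/(1+\theta)$. Moreover, $\bar\sigma_1=\bar u_1$ and $d\bar u_1=-\bar u_1(dt+dW_1)$, so $\E\bar\sigma_1(t)^2=P_2(0)^2x_0^2e^{2T-t}$. Integration yields
\[
\kappa(\alpha)=\frac{e^TP_2(0)^2x_0^2}{2}\cdot\frac{\ln(1+\alpha\beta)}{\alpha},\qquad\beta=(\gamma-1)(1-e^{-T}).
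\]
Since $\alpha^{-1}\ln(1+\alpha\beta)=\int_0^1\beta(1+s\alpha\beta)^{-1}ds$, the function $\kappa$ is strictly convex for $\gamma>1$ and strictly concave for $\gamma<1$.

Suppose that the number of observation links $\sum_j|K_j|$ is fixed. For $\gamma>1$, the correction term in \eqref{value} is minimized by making the numbers $|K_j|$ as equal as possible. For $\gamma<1$, it is minimized by making every noise, with at most one exception, either public or private.

\section{Conclusion}\label{sec4}
This paper gives two relations between LQ MT and MC. For decentralized open-loop information and every $N\ge2$, a team whose cost is bounded below reduces exactly to $\MC_{1/N}$, and three Riccati equations decide its uniform convexity. For arbitrary sharing of noise observations, under (A3) and for large $N$, the optimal strategies approach the classical MC control and the value per agent is determined up to $O(N^{-2})$ by the single function $\kappa$. The proofs rely on the agents observing the driving noises. Information generated by the states, and the equilibria of the corresponding game, are not treated here.

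\end{document}
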